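\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\nbf}{\mathbf{n}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\Ibf}{\mathbf{I}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with Random Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Wei, Shen, Yang and Poor for federated learning (FL) with random orthogonalization in massive multiple-input multiple-output (MIMO) systems. The proof rests on two observations. First, the variance of the receiver output is a product of two powers, so signal, interference and noise need not be separated. Second, the model error, once divided by the learning rate, grows in mean square by at most a constant per round. Summing these increments gives the theorem with its original constants, and a faster decay of the initial error. The original statement leaves the offset $\gamma$ of the learning rate unspecified. Our proof covers every $\gamma\ge\max\{L/\mu,2\}$, where $L/\mu$ is the condition number, and an example shows that the bound can fail for every $\gamma<L/\mu$.
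\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, the server needs only the average of the clients' updates, and a wireless uplink can form this average by superposition \cite{zhu}. With many receive antennas, the clients need no channel knowledge: the base station (BS) projects the received vector onto the sum of their channels. Wei, Shen, Yang and Poor \cite{wei} call this method \emph{random orthogonalization}. Their main result \cite[Theorem~1]{wei} is an $\mathcal{O}(1/t)$ bound on the loss after $t$ rounds, with explicit dependence on the number of clients $K$ and the number of antennas $M$.

The argument in \cite{wei} has several layers. The receiver output is split into signal, interference and noise, whose contributions are evaluated separately. The learning error is split around an auxiliary error-free model, and an estimate for that model is quoted from the \textsc{FedAvg} analysis of Li et al.~\cite{li}. This leads to a recursion with time-varying coefficients, whose solution is omitted. The recursion also lacks a second-order term (Section~\ref{sec:ex}), so a proof cannot start from it.

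The aim of this paper is a complete proof without these layers. One Gaussian identity gives the whole variance of the receiver output, with no sums over pairs of clients. One rescaling turns the learning dynamics into $u_{t+1}\le u_t+4B/\mu^2$, where $B$ is the constant of \cite{wei} and $\mu$ is the strong convexity parameter. The theorem follows by summation. No convergence result for stochastic gradient descent (SGD) and no lemma of \cite{wei} is used.

The closest related work is as follows. The journal version \cite{weij} of \cite{wei} treats a larger system, with several local steps and a noisy downlink, which we do not consider. The sum-channel receiver appears earlier in Amiri et al.~\cite{amiri}, who analyze its output term by term; their lemmas are reused in the recent work \cite{elshazly}. The bound in \cite{amiri} does not have the factor $1/K$ on the mini-batch term, and the bound in \cite{li} has an extra data heterogeneity term. SGD bounds based on the second moment of the gradient estimate, such as \cite{rakhlin}, also lose the factor $1/K$. The shortest route we know from existing arguments combines the term-by-term channel calculation with the proof of \cite[Theorem~4.7]{bottou}. That proof uses a descent inequality, a gradient domination inequality and an induction on a prescribed bound, and it requires $\gamma\ge2L/\mu$.

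Our tools are classical. The Gaussian identity is a special case of Reed's moment theorem \cite{reed}. Bounding a gradient step through the spectrum of the Hessian is a textbook argument \cite{polyak}; see \cite[Lemma~2.1]{wachsmuth} for a version without second derivatives. Time-dependent weights that make an SGD recursion telescope are used by Lacoste-Julien, Schmidt and Bach \cite{lacoste}. Our contribution is to combine these tools into a short proof, and to identify the offsets for which the theorem holds.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:ro} computes the aggregation error. Section~\ref{sec:analysis} proves the theorem. Section~\ref{sec:ex}, which the proof does not depend on, gives examples that delimit it. Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

\subsection{FL Model}
Client $k\in[K]$ has a differentiable loss $f_k:\mathbb{R}^d\to\mathbb{R}$. The global loss $f=\frac1K\sum_k f_k$ has minimizer $\wbf^*$ and minimum $f^*$. Training starts from a fixed $\wbf_0$. As in \cite[Theorem~1]{wei}, each round $t=0,1,\dots$ has one local step. Client $k$ receives $\wbf_t$ without error, computes a mini-batch gradient $\gbf_t^k$, and uploads the model difference $\eta_t\gbf_t^k$, where $\eta_t$ is the learning rate. Given the history $\mathcal{F}_t$ of the earlier rounds, the clients draw their mini-batches independently. We write $\bar\gbf_t=\frac1K\sum_k\gbf_t^k$, and $g_{k,i}$ for the $i$-th entry of $\gbf_t^k$.

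\subsection{Communication Model}
The BS has $M$ antennas and each client has one. Following \cite{wei}, the differences are normalized to unit symbol power and de-normalized at the BS. That is, the clients transmit $g_{k,i}/\alpha_t$ in slot $i$, where\footnote{The proof uses only that $\alpha_t$ is fixed before the channels and noise are drawn and that $d\,\E\alpha_t^2\le H^2$, with $H$ from Assumption~\ref{as:4}. Normalization by the empirical power is therefore covered too. If the common mean of the entries is removed before transmission and restored at the BS, apply Lemma~\ref{lem:agg} to the centered entries, whose total power is no larger.}
\begin{equation}\label{eq:alpha}
\alpha_t^2=\frac{1}{Kd}\sum_{k\in[K]}\E\norm{\gbf_t^k}^2 .
\end{equation}
After multiplication by $\alpha_t$, the received vector is
\begin{equation}\label{eq:y}
\ybf_i=\sum_{k\in[K]}\hbf_k g_{k,i}+\alpha_t\nbf_i,\qquad i\in[d].
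\end{equation}
The channels $\hbf_k\sim\CN(0,\frac1M\Ibf)$ and the noise vectors $\nbf_i\sim\CN(0,\frac{\sigma^2}{M}\Ibf)$ are drawn afresh in each round. They are independent of one another, of the history and of the mini-batches. The signal-to-noise ratio is $\SNR=1/\sigma^2$.

\begin{remark}\label{rem:noise}
The noise covariance is printed as $\sigma^2\Ibf$ in \cite{wei}, but the calculations there correspond to $\frac{\sigma^2}{M}\Ibf$, which is the covariance stated in \cite{weij}. Section~\ref{sec:ex} shows that the theorem is false under the printed convention. Our proof covers that convention once $\SNR$ is replaced by $\SNR/M$.
\end{remark}

\section{Random Orthogonalization}\label{sec:ro}

The BS learns the sum channel $\hbf_s=\sum_k\hbf_k$ from a common pilot, without error as in \cite{wei}. It then computes\footnote{The real part keeps the model in $\mathbb{R}^d$ and is implicit in \cite{wei}. The update there is printed with a plus sign, although the uploaded difference is the old model minus the new one.}
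\begin{equation}\label{eq:update}
\hat g_{t,i}=\frac1K\re(\hbf_s^H\ybf_i),\qquad
\wbf_{t+1}=\wbf_t-\eta_t\hat\gbf_t .
\end{equation}
We view $\hbf_s^H\ybf_i$ as a sum over antennas, whose terms are independent and identically distributed (i.i.d.). For a complex random variable $Z$, let $\Var Z=\E|Z-\E Z|^2$.

\begin{lemma}[Aggregation error]\label{lem:agg}
Conditionally on the history and the mini-batches, $\frac1K\hbf_s^H\ybf_i$ has mean $\bar g_{t,i}$ and variance
\begin{equation}\label{eq:var}
\frac{1}{KM}\Big(\sum_{k\in[K]}g_{k,i}^2+\frac{\alpha_t^2}{\SNR}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the entries of $\hbf_s$ and $\ybf_i$ at one antenna. They are jointly circularly symmetric Gaussian, so $b=ca+z$ with $c$ constant and $z$ centered and independent of $a$. The two terms of $\bar ab=c|a|^2+\bar az$ are uncorrelated, and $|a|^2$ is exponentially distributed. Hence
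\begin{equation*}
\Var(\bar ab)=|c|^2(\E|a|^2)^2+\E|a|^2\,\E|z|^2=\E|a|^2\,\E|b|^2 .
\end{equation*}
Here $\E|a|^2=K/M$, $\E|b|^2=(\sum_kg_{k,i}^2+\alpha_t^2\sigma^2)/M$ and $\E[\bar ab]=\sum_kg_{k,i}/M$. Add the $M$ i.i.d.\ copies of $\bar ab$ and divide by $K$.
\end{proof}

\section{Performance Analysis}\label{sec:analysis}

We use the four assumptions of \cite{wei}, for all $k$, $t$, $\vbf$ and $\wbf$.

\begin{assumption}[$L$-smoothness]\label{as:1}
$\norm{\nabla f_k(\vbf)-\nabla f_k(\wbf)}\le L\norm{\vbf-\wbf}$.
\end{assumption}
\begin{assumption}[$\mu$-strong convexity]\label{as:2}
$\langle\nabla f_k(\vbf)-\nabla f_k(\wbf),\vbf-\wbf\rangle\ge\mu\norm{\vbf-\wbf}^2$, with $\mu>0$.
\end{assumption}
\begin{assumption}[Unbiased gradients]\label{as:3}
$\E[\gbf_t^k\mid\mathcal{F}_t]=\nabla f_k(\wbf_t)$.
\end{assumption}
\begin{assumption}[Bounded second moment]\label{as:4}
$\E\norm{\gbf_t^k}^2\le H^2$.
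\end{assumption}

In Assumptions~\ref{as:1} and~\ref{as:2} we have restored the symbols $\nabla$ missing in \cite{wei}. Both properties pass to $f$ by averaging. We need Assumption~\ref{as:4} only along the iterates, as in \cite{li}; a bound at all points of $\mathbb{R}^d$ would contradict strong convexity \cite{nguyen}. Define $\kappa=L/\mu$, $\Delta_t=\E\norm{\wbf_t-\wbf^*}^2$ and
\begin{equation}\label{eq:B}
B=\Big[1+\frac{K+1/\SNR}{M}\Big]\frac{H^2}{K}.
\end{equation}

\begin{lemma}[One-step convergence]\label{lem:step}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, and let $\eta_t=\frac{2}{\mu(t+\gamma)}$ with $\gamma\ge\kappa$. Put $r_0=\gamma$ and $r_{t+1}=t+\gamma$ for $t\ge0$. Then
\begin{equation}\label{eq:step}
r_{t+1}^2\Delta_{t+1}\le r_t^2\Delta_t+\frac{4B}{\mu^2},\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ebf_t=\hat\gbf_t-\nabla f(\wbf_t)$ and $T(\wbf)=r_{t+1}\wbf-\frac2\mu\nabla f(\wbf)$. Since $\nabla f(\wbf^*)=0$, the update \eqref{eq:update} reads
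\begin{equation}\label{eq:walk}
r_{t+1}(\wbf_{t+1}-\wbf^*)=T(\wbf_t)-T(\wbf^*)-\tfrac2\mu\ebf_t .
\end{equation}

By Lemma~\ref{lem:agg} and Assumption~\ref{as:3}, $\E[\ebf_t\mid\mathcal{F}_t]=0$, and the law of total variance gives
\begin{align}
\E\norm{\ebf_t}^2&=\E\norm{\bar\gbf_t-\nabla f(\wbf_t)}^2+\E\norm{\hat\gbf_t-\bar\gbf_t}^2\nonumber\\
&\le\frac{H^2}{K}+\frac{KH^2+H^2/\SNR}{KM}=B.\label{eq:e}
\end{align}
The first term is bounded using the independence of the $K$ mini-batches. For the second, taking the real part cannot increase a variance, so we sum \eqref{eq:var} over $i$ and use $d\alpha_t^2\le H^2$.

The map $T$ is $r_t$-Lipschitz. Indeed, if $f$ is $C^2$, the Jacobian of $T$ is symmetric with eigenvalues in
\begin{equation*}
[\,r_{t+1}-2\kappa,\;r_{t+1}-2\,]\subseteq[-r_t,r_t],
\end{equation*}
because $r_t+r_{t+1}\ge2\gamma\ge2\kappa$ and $r_{t+1}\le r_t+1$. For general $f$, convolve with a smooth probability density supported in the ball of radius $\delta$ about $0$. This preserves Assumptions~\ref{as:1} and~\ref{as:2} and changes $\nabla f$ by at most $L\delta$, so the Lipschitz bound follows as $\delta\to0$.

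Now take mean squares in \eqref{eq:walk}. The cross term vanishes because $\E[\ebf_t\mid\mathcal{F}_t]=0$, and \eqref{eq:step} follows.
\end{proof}

Summing \eqref{eq:step} gives the main result. The bound \eqref{eq:main} below is the one stated in \cite[Theorem~1]{wei}.

\begin{theorem}[Convergence of random orthogonalization]\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, and let $\eta_t=\frac{2}{\mu(t+\gamma)}$ with any $\gamma\ge\max\{L/\mu,2\}$. Then, for every $t\ge1$,
\begin{align}
&\E[f(\wbf_t)]-f^*\nonumber\\
&\quad\le\frac{L}{2(t+\gamma-1)^2}\Big[\frac{4Bt}{\mu^2}+\gamma^2\norm{\wbf_0-\wbf^*}^2\Big]\label{eq:strong}\\
&\quad\le\frac{L}{2(t+\gamma)}\Big[\frac{4B}{\mu^2}+(1+\gamma)\norm{\wbf_0-\wbf^*}^2\Big].\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, $r_t^2\Delta_t\le\gamma^2\Delta_0+4Bt/\mu^2$. Integrating $\nabla f$ along the segment from $\wbf^*$ to $\wbf$ gives $f(\wbf)-f^*\le\frac L2\norm{\wbf-\wbf^*}^2$, which proves \eqref{eq:strong}. The number $r=t+\gamma-1$ satisfies $r\ge t+1$ and $r\ge\gamma$, so
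\begin{equation*}
\frac{t}{r^2}\le\frac{r-1}{r^2}\le\frac1{r+1},\qquad
\frac{\gamma^2}{r^2}\le\frac\gamma r\le\frac{1+\gamma}{r+1}.
\end{equation*}
This proves \eqref{eq:main}.
\end{proof}

The proof explains the form of the bound. Each round adds an independent-looking error, in the precise sense that it is uncorrelated with the past, and the gradient step does not amplify the rescaled error already accumulated. The rescaled error thus has mean square $\mathcal{O}(t)$, and undoing the rescaling divides this by about $t^2$. In particular, the contribution of the initial error decays as $1/t^2$ in \eqref{eq:strong}.

\begin{remark}
The statement in \cite{wei} asks only for some $\gamma$. For that purpose the Jacobian paragraph can be replaced by one line. Take $\gamma\ge2\kappa^2$ and $s=t+\gamma$. Expanding the square and using Assumptions~\ref{as:1} and~\ref{as:2} gives
\begin{equation*}
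\norm{T(\wbf)-T(\wbf^*)}^2\le(s^2-4s+4\kappa^2)\norm{\wbf-\wbf^*}^2,
\end{equation*}
and $s^2-4s+4\kappa^2\le(s-1)^2\le r_t^2$.
\end{remark}

\section{Examples}\label{sec:ex}

We now show that neither the condition $\gamma\ge\kappa$ nor the noise convention of Remark~\ref{rem:noise} can be dropped. Let $d=1$, $f_k(w)=Lw^2/2$ and $g_t^k=Lw_t+\theta\xi_t^k$, where the $\xi_t^k$ are independent uniform signs. Assumptions~\ref{as:1}--\ref{as:3} hold for any $0<\mu\le L$, and $\alpha_t^2=L^2\Delta_t+\theta^2$. Let $\eta_t=\frac{2}{\mu(t+\gamma)}$ with any $\gamma>0$. Then
\begin{equation}\label{eq:exact}
\Delta_{t+1}=(1-L\eta_t)^2\Delta_t+\eta_t^2\,\E e_t^2 .
\end{equation}
Put $\beta=\frac1K[1+(K+1/\SNR)/M]$. The estimate \eqref{eq:e} involves only round $t$, so it applies with $\alpha_t^2$ in place of $H^2$. It gives $\E e_t^2\le\beta\alpha_t^2$, and therefore
\begin{equation*}
\Delta_{t+1}\le\big[1+(1+\beta)L^2\eta_t^2\big]\Delta_t+\beta\theta^2\eta_t^2 .
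\end{equation*}
Since $\sum_t\eta_t^2<\infty$, the number $H^2=\sup_t\alpha_t^2$ is finite, so Assumption~\ref{as:4} holds. For fixed $L,\mu,\gamma,\theta$ and $w_0$, it stays bounded as long as $\beta$ does.

\subsection{The Offset}
Take $w_0=1$, $\theta=0$, $\SNR=1$ and $M=K\to\infty$. Then $\beta\le3/K$, so $B=\beta H^2\to0$. At $t=1$, the bound \eqref{eq:main} says
\begin{equation*}
\Delta_1\le1+\frac{4B}{\mu^2(1+\gamma)} .
\end{equation*}
If $\gamma<\kappa$, however, \eqref{eq:exact} gives $\Delta_1\ge(2\kappa/\gamma-1)^2>1$, and the bound fails for large $K$.

The range in Theorem~\ref{thm:main} is therefore exact whenever $\kappa\ge2$. For any $\kappa$, the condition $\eta_t\le1/(2\mu)$ imposed in \cite[Lemma~1]{wei} already forces $\gamma>2$. Among the offsets allowed there, Theorem~\ref{thm:main} covers exactly those for which the bound holds in general.

\subsection{The Original One-Step Inequality}
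Lemma~1 of \cite{wei} asserts that $\Delta_{t+1}\le(1-2\mu\eta_t)\Delta_t+\eta_t^2B$. In the preceding example with $L=\mu$ and $\gamma\ge4$, this and \eqref{eq:exact} would imply $\mu^2\Delta_t\le B$. But $\Delta_t\ge\prod_{j<t}(1-\mu\eta_j)^2>0$ for every $K$, while $B\to0$. The inequality thus fails in any fixed round once $K$ is large. Theorem~\ref{thm:main} shows that the conclusion drawn from it is nevertheless correct.

\subsection{The Noise Covariance}
Take $L=\mu=\theta=1$, $w_0=0$, $K=16$ and $M=256$. Let the noise have covariance $40\,\Ibf$. This is our model with $\sigma^2=40M$, so $H^2=1+\sup_t\Delta_t$ is finite.

Suppose that \eqref{eq:main} held for some $\gamma>0$ with $1/\SNR=40$ in \eqref{eq:B}, as the printed convention would require. Then $B\le H^2/8$, so $\Delta_t\le H^2/(2s)$ for $t\ge1$, where $s=t+\gamma$. This gives $H^2\le1+H^2/2$, hence $H^2\le2$ and $\Delta_t\le1/s$.

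The noise contributes $\alpha_t\re(\hbf_s^H\nbf_1)/K$ to $e_t$. This term is uncorrelated with the rest of $e_t$ and has variance $40\alpha_t^2/(2K)\ge5/4$. By \eqref{eq:exact}, for $t\ge1$,
\begin{equation*}
\Delta_{t+1}\ge\Big(1-\frac4s\Big)\Delta_t+\frac5{s^2}\ge\Delta_t+\frac1{s^2}.
\end{equation*}
So $\Delta_t$ is strictly increasing, which contradicts $\Delta_t\le1/s\to0$.

\section{Conclusion}\label{sec:conc}

We have derived the convergence theorem for random orthogonalization from the variance of a product of two Gaussian variables and a Lipschitz bound for a rescaled gradient step. The proof keeps the constants of \cite{wei} for all $K$, $M$ and $\SNR$. It also shows that the offset of the learning rate must in general be at least the condition number, and that $\max\{L/\mu,2\}$ suffices.

\end{document}
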